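# Minimal-Order Observers for the Quasilinear Heat Equation with a Known State Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping gains designed for the linear heat equation are known to work for the quasilinear one when the diffusivity mismatch and the initial estimation error are small. We remove both restrictions by keeping the observer dynamics linear and placing the nonlinearity in a read-out map. We consider the one-dimensional equation with insulated ends and one boundary measurement. The state stays in a known bounded interval, on which the diffusivity is Lipschitz with minimum $\alpha_1>0$. For every $n$, any $n$ first-order filters of the output with distinct, sufficiently fast real poles, followed by a suitable static Lipschitz map, form an observer that is globally exponentially stable in $L^1$ at rate $\alpha_1\pi^2n^2$. This observer is input-to-state stable with respect to output noise. No observer whose $n$ states depend continuously on the initial condition has a better uniform rate. The filters can be extracted from the linear backstepping observer, for any design diffusivity and any sufficiently large damping gain. With a known bounded source that is $L$-Lipschitz in the state, we obtain the rate $\alpha_1\pi^2n^2-(2n+1)L$ whenever it is positive, and the read-out depends on time if the source does. The proof constructs an $n$-dimensional inertial manifold without a spectral gap condition and shows that the filter states are global coordinates on it.

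## 1 Introduction

In hot plasmas, porous media and phase-change materials, the diffusivity can vary strongly over the operating range of the state [21]. Sensors are usually confined to the boundary, so the interior profile has to be estimated, ideally by an observer with few states.

For constant diffusivity, backstepping gives a boundary observer with any prescribed convergence rate [20]. Belhadjoudja and Morris [3] inserted the same gains into a copy of the quasilinear equation. They proved local exponential stability in $H^1$ when the diffusivity is close to the constant used in the design. Their guaranteed rate is not monotone in the gain, and they leave open global convergence and robustness to noise and unknown inputs. In [4], they obtained global $L^1$ convergence by a nonlinear boundary injection. That design needs no knowledge of the range of the state, but its guaranteed rate is below $\pi^2/4$ times the lower bound on the diffusivity. Both observers are infinite-dimensional.

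This leads to two questions. Does the linear design contain enough information to recover the nonlinear state quickly when the mismatch is large? And how many observer states does a given rate require?

This article answers both when the state stays in a known bounded interval, on which the diffusivity is Lipschitz with minimum $\alpha_1>0$. We use the structure of Luenberger and Kazantzis–Kravaris [17, 11]: a linear filter of the output followed by a nonlinear map. Without sources, $n$ sufficiently fast filter states give global exponential stability in $L^1$ at rate $\alpha_1\pi^2n^2$, and this rate is optimal among observers depending continuously on the data. The least order for a rate $\rho>0$ is therefore

$$\Big\lceil \tfrac1\pi\sqrt{\rho/\alpha_1}\,\Big\rceil .$$

The error tends to zero, with no truncation residual. After one unit of time it decays at the same rate in $H^1$, provided the true state is bounded in $H^1$. The construction also covers known bounded sources that are Lipschitz in the state, at a rate that we do not claim to be optimal. The read-out is the limit of an exponentially convergent procedure and has no closed form in general.

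For ordinary differential equations of dimension $n$, the general theory of such observers uses $n+1$ complex or $2n+1$ real poles, chosen generically [1, 5]. Here the state space is infinite-dimensional, and every choice of $n$ distinct, sufficiently fast real poles works.

The reduction to finite dimension uses an inertial manifold. The classical construction [8] needs a spectral gap condition, which is unavailable when the nonlinearity multiplies the second derivative. In one dimension, Kostianko and Zelik [12] treated nonlinear advection by a change of variables. Kukavica [15] recently used the zero number to construct inertial manifolds, applying it to linear equations with bounded lower-order coefficients. The use of sign changes is thus not new; it goes back to Sturm's theorem [18, 2] and the Floquet theory of [6]. What we need are estimates that are uniform over all leading coefficients between two bounds and that give the sharp rate. We obtain them by applying a Harnack inequality of Húska, Poláčik and Safonov [9] to determinants of solutions, of the kind studied by Karlin and McGregor [10].

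## 2 Notation

We write $z(t)$ for $z(\cdot,t)$, and $|\cdot|_{L^p}$, $|\cdot|_{H^1}$, $|\cdot|_\infty$ for the usual norms. Let $\langle v,w\rangle:=\int_0^1vw\,dx$, $\varphi_0:=1$, and $\varphi_k:=\sqrt2\cos(k\pi x)$ for $k\ge1$. The Hilbert space $\mathcal H$ is the completion of $L^2$ for

$$\|v\|^2:=\langle v,\varphi_0\rangle^2+\sum_{k\ge1}\frac{\langle v,\varphi_k\rangle^2}{k^2\pi^2}.$$

It is the dual of $H^1$. We have $\|v\|\le2|v|_{L^1}$, and Dirac masses have norm at most $2$. Distances are taken in $\mathcal H$ unless stated otherwise.

Fix $n\ge1$. Let $X_n:=\operatorname{span}\{\varphi_0,\dots,\varphi_{n-1}\}$, and let $P$ be the orthogonal projection onto $X_n$. A function *changes sign at most $n-1$ times* if its domain can be split into at most $n$ intervals on each of which it is a.e. nonnegative or a.e. nonpositive. On a bounded interval, this property passes to integrable distributional limits, as one sees by extracting convergent partitions. We denote by $\mathcal K_n$ the set of $v\in L^2(0,1)$ with this property. Elements of $X_n$ are polynomials of degree less than $n$ in $\cos\pi x$, so $X_n\subset\mathcal K_n$.

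The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $n$, on the bounds $\alpha_1,\alpha_2,L$ below, and on the filter poles once these are involved. Constants $K$ may also depend on $\alpha$ and $f$.

## 3 System Description

We consider

$$\Sigma:\quad z_t=(\alpha(z)z_x)_x+f(x,t,z),\qquad z_x(0,t)=z_x(1,t)=0,\qquad y(t)=z(1,t), \tag{1}$$

for $x\in[0,1]$. The case $f=0$ is the system of [3]. Let $\Psi(z):=\int_0^z\alpha$.

**Assumption 1.**

- The function $\alpha$ is Lipschitz, satisfies $0<\alpha_1\le\alpha\le\alpha_2$, and equals a constant $\alpha_\infty$ outside a bounded interval.
- The function $f$ is bounded and measurable on $[0,1]\times\mathbb R\times\mathbb R$, and is $L$-Lipschitz in $z$.

Assumption 1 is in force throughout.

**Remark 1.** Suppose the state is known to remain in $[m_1,m_2]$, with $m_1<m_2$. For $f=0$, the maximum principle reduces this to a condition on the initial state. Then only the restrictions of $\alpha$ and $f$ to that interval matter. If these are respectively positive and Lipschitz, and bounded and Lipschitz in $z$, they can be extended so that Assumption 1 holds with $\alpha_1=\min_{[m_1,m_2]}\alpha$ and $\alpha_2=\max_{[m_1,m_2]}\alpha$. The ratio $\alpha_2/\alpha_1$ is unrestricted. A source given only for $t\ge0$ can be extended to negative times.

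A *solution on $[s,\infty)$* is a weak solution in $C([s,\infty);L^2)\cap L^2_{loc}([s,\infty);H^1)$. We use the following standard facts.

**Proposition 1.** *Every $z(s)\in L^2$ determines a unique solution. For $t>s$, the functions $z_t$ and $\Psi(z)_{xx}$ are locally square integrable in time with values in $L^2$. Moreover,*

$$|z(s+1)|_{H^1}\le K(1+\|z(s)\|),\qquad \int_s^{s+1}|z_t|_{L^2}^2\,dt\le K(1+|z(s)|_{H^1}^2). \tag{2}$$

These follow from smooth approximation [16, Chapter V], the energy estimates in $\mathcal H$ and $L^2$, and multiplication by $\Psi(z)_t$. Uniqueness follows from (8) below. Existence, uniqueness and regularity persist if a source $g\in L^2_{loc}(\mathbb R;L^2)$ is added.

## 4 Observer Design

Given distinct real numbers $\lambda_1,\dots,\lambda_n$ and an output noise $\nu\in L^1_{loc}$, the observer is

$$\hat\Sigma:\quad \dot\xi_i=-\lambda_i\xi_i+y+\nu\quad(1\le i\le n),\qquad \hat z(t)=\Phi_t(\xi(t)). \tag{3}$$

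The estimation error is $e:=z-\hat z$. Define

$$\rho_n:=\alpha_1\pi^2n^2-(2n+1)L,\qquad \Lambda_n:=8\alpha_2\pi^2n^2+2nL. \tag{4}$$

We will require $\rho_n>0$ and $\lambda:=\min_i\lambda_i>\Lambda_n$.

To design $\Phi_t$, we construct an $n$-dimensional invariant family $\mathcal M_t$ on which solutions exist for all real times. For $\zeta\in\mathcal M_t$, let $\tilde z$ be the solution in this family with $\tilde z(t)=\zeta$, and set

$$T_t(\zeta):=\Big(\int_{-\infty}^t\exp(-\lambda_i(t-\tau))\,\tilde z(1,\tau)\,d\tau\Big)_{1\le i\le n}. \tag{5}$$

We will show that $T_t:\mathcal M_t\to\mathbb R^n$ is a bijection, and take $\Phi_t:=T_t^{-1}$.

Filters of the form (3) are already present in the linear backstepping observer. Let $a,\sigma>0$, and let $p$, $p_1$, $p_{10}$ be the kernel and gains of [3, 20]. Consider

$$q_t=aq_{xx}+p_1(x)(y-q(1,t)),\qquad q_x(0,t)=0,\qquad q_x(1,t)=p_{10}(y-q(1,t)). \tag{6}$$

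By design, the map $w\mapsto w-\int_x^1p(x,x')w(x')dx'$ sends Neumann solutions of $w_t=aw_{xx}-\sigma w$ to solutions of (6) with $y=0$.

**Lemma 1.** *Let $\omega_k:=\sqrt{k^2\pi^2+\sigma/a}$. For all but finitely many $k\ge0$, we have $\sin\omega_k\ne0$. For such $k$, the quantity $\xi:=\langle q,\cos(\omega_kx)\rangle/(a\omega_k\sin\omega_k)$ satisfies*

$$\dot\xi=-(\sigma+a\pi^2k^2)\xi+y.$$

*Proof.* For large $k$, we have $0<\omega_k-k\pi<\pi$. Integration by parts gives, for a constant $\gamma_k$,

$$\frac{d}{dt}\langle q,\cos\omega_kx\rangle=-a\omega_k^2\langle q,\cos\omega_kx\rangle+a\omega_k\sin\omega_k\;q(1,t)+\gamma_k\,(y-q(1,t)).$$

Apply this, with $y=0$, to the image of $w=\exp(-a\omega_k^2t)\varphi_k$. That solution does not vanish at $x=1$, so $\gamma_k=a\omega_k\sin\omega_k$. ∎

## 5 Main Results

Our goal is the noise-free estimate

$$|e(t)|_{L^1}\le C|e(0)|_{L^1}\exp(-\rho_nt)\qquad\forall t\ge0,$$

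for all initial conditions. We first study differences of solutions. We then construct $\mathcal M_t$ (Theorem 1), analyze the observer (Theorem 2), and prove optimality (Theorem 3).

Let $z,\tilde z$ be solutions on $[s,\infty)$. We call $v:=z-\tilde z$ a *difference*. With $b:=\int_0^1\alpha(\tilde z+\theta v)d\theta$, we have $u:=\Psi(z)-\Psi(\tilde z)=bv$ and

$$v_t=(bv)_{xx}+cv,\qquad (bv)_x\big|_{x=0,1}=0,\qquad \alpha_1\le b\le\alpha_2,\quad |c|\le L. \tag{7}$$

We call $(b,c)$ *smooth* if both extend to $C^\infty$ functions on $\mathbb R^2$ that are even and $2$-periodic in $x$ and obey these bounds. No constant $C$ will depend on their derivatives.

**Lemma 2.** *Let $v$ be a difference, or a solution of (7) with smooth coefficients. For $s\le t\le s+1$,*

$$\|v(t)\|^2+\int_s^t|v|_{L^2}^2\,d\tau\lesssim\|v(s)\|^2, \tag{8}$$

$$|v(t)|_{L^1}+\int_s^t|v(1,\tau)|\,d\tau\lesssim|v(s)|_{L^1}, \tag{9}$$

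$$|v(s+1)|_{L^1}\lesssim\|v(s)\|. \tag{10}$$

*If a source $g$ is added to (7), then (9) holds with $\int_s^t|g|_{L^1}d\tau$ added on the right.*

*For a difference $v$, there are smooth $(b^\varepsilon,c^\varepsilon)\to(b,c)$ a.e. The corresponding solutions $v^\varepsilon$ converge to $v$ in $C(\mathcal H)\cap L^2(L^2)$ on bounded time intervals whenever $v^\varepsilon(s)\to v(s)$ in $\mathcal H$.*

*Proof.* Estimate (8) follows from

$$\tfrac12\tfrac d{dt}\|v\|^2=-\langle bv,v-\langle v,1\rangle\rangle+(cv,v)_{\mathcal H}\le-\tfrac{\alpha_1}2|v|_{L^2}^2+C\|v\|^2 .$$

Since $u$ and $v$ have the same sign, Kato's inequality gives, for smooth $\theta(x)\ge0$,

$$\tfrac d{dt}\langle|v|,\theta\rangle\le\langle|u|,\theta''\rangle-\big[|u|\theta'\big]_0^1+\langle L|v|+|g|,\theta\rangle .$$

Taking $\theta=1$ and then $\theta=x^2$ proves (9). By (8), there is $\tau\in[s,s+1]$ with $|v(\tau)|_{L^2}\lesssim\|v(s)\|$. Then (9) gives (10).

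Finally, extend and mollify $b$ and $c$. The function $v^\varepsilon-v$ solves the smooth equation with source $((b^\varepsilon-b)v)_{xx}+(c^\varepsilon-c)v$. Both products tend to zero in $L^2(L^2)$, so the same energy estimate gives convergence. ∎

The next lemma is a form of Sturm's theorem; compare [18, 2].

**Lemma 3.** *Let $v$ be a difference with $v(s)\in\mathcal K_n$. Then, for every $t>s$, we have $v(t)\in\mathcal K_n$, and $v(1,\cdot)$ changes sign at most $n-1$ times on $(s,t)$.*

*Proof.* Suppose first that the coefficients are smooth and $v(s)\in C_c^\infty(0,1)$. Let $G$ be a component of $\{u\ne0\}$ in $[0,1]\times[s,t]$. The function $u\mathbf 1_G$ is Lipschitz. Testing (7) with it shows that $\int(u\mathbf 1_G)^2/b\,dx$ satisfies a linear Gronwall inequality. Hence $G$ meets the initial line.

Take points along the top side, or along the right side, at which $u$ alternates in sign. Join each to the initial line inside its component. Consecutive paths are disjoint, so their initial endpoints occur in the same order. Thus there are at most $n$ such points.

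In general, use Lemma 2 with $v^\varepsilon(s)\in C_c^\infty\cap\mathcal K_n$. The identity

$$2u(1,t)=\int_0^1(2u+cx^2v)\,dx-\frac d{dt}\int_0^1x^2v\,dx$$

shows that $b^\varepsilon v^\varepsilon(1,\cdot)\to u(1,\cdot)$ in distributions. Both conclusions pass to the limit. ∎

We now make this property quantitative. **Until Proposition 2, the coefficients are smooth.** Let $S(t,r)$ be the evolution operator of (7) on $\mathcal H$, and let $\mu_1\ge\mu_2\ge\cdots$ be its singular values. The product $D_k(t,r):=\mu_1\cdots\mu_k$ is the largest factor by which $S(t,r)$ multiplies $k$-dimensional volumes. We set $D_0:=1$.

Let $1\le k\le2n$ and $W_k:=\{0<x_1<\dots<x_k<1\}$. For functions $v^1,\dots,v^k$, let $V=v^1\wedge\dots\wedge v^k$ be the function $\det[v^i(x_j)]$ on $W_k$. Let $\|V\|$ be the volume spanned by the $v^i$ in $\mathcal H$. Then

$$\int_{W_k}V\,(\psi_1\wedge\dots\wedge\psi_k)=\det[\langle v^i,\psi_j\rangle],\qquad 2^{-k}\|V\|\le|V|_{L^1}\le\prod_i|v^i|_{L^1}. \tag{11}$$

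The identity is Andréief's formula. The lower bound follows by writing $V=\int_{W_k}V(x)\,\delta_{x_1}\wedge\dots\wedge\delta_{x_k}\,dx$ in the exterior power of $\mathcal H$.

Let $\mathcal C_k$ be the space of continuous functions on $\overline{W_k}$ that vanish where two coordinates coincide. Extend $F\in\mathcal C_k$ to be antisymmetric, and even and $2$-periodic in each variable. For $r\le t$, let $U(r,t)F\in\mathcal C_k$ be the value at time $r$ of the solution of

$$H_\tau+\sum_jb(x_j,\tau)H_{x_jx_j}+\sum_jc(x_j,\tau)H=0,\qquad H(t)=F. \tag{12}$$

If the $v^i$ solve (7), then $V$ solves the adjoint of (12). Hence

$$\int V(t)F=\int V(r)\,U(r,t)F. \tag{13}$$

For $k\ge2$, reflecting $W_k$ across $x_1=0$ and $x_k=1$ produces a bounded convex polytope $\Omega_k$. By symmetry, $H$ vanishes on $\partial\Omega_k$. For $k=1$, equation (12) is posed on a circle. In both cases, the maximum principle shows that $U$ preserves nonnegativity. For $r<t$, it maps nonzero nonnegative functions to functions positive in $W_k$.

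Let $Z_k(t,r)$ be the norm of $U(r,t)$ on $\mathcal C_k$, and set $Z_0:=1$. Then $Z_k\le\exp(kL(t-r))$, and (13) gives $|V(t)|_{L^1}\le Z_k|V(r)|_{L^1}$.

Consider a cube in $W_k$ with side $\ell$ and lower corner $(x_j^0)$. Let $B_\ell$ equal $\prod_j\sin(\pi(x_j-x^0_j)/\ell)$ on the cube and zero elsewhere. Comparison on the cube gives

$$U(r,t)B_\ell\ge\exp\big(-k(\alpha_2\pi^2\ell^{-2}+L)(t-r)\big)B_\ell. \tag{14}$$

We write $B$ for this function when the cube is $\prod_j((j-1)/k,j/k)$.

We use the following published result.

**Harnack inequality for quotients** [9, Section 2]. *Let $\Omega\subset\mathbb R^k$ be a bounded Lipschitz domain. Let $H_1,H_2$ be positive solutions on $\Omega\times(0,\infty)$, vanishing continuously on $\partial\Omega$, of*

$$H_t=\sum_{i,j}a_{ij}H_{x_ix_j}+a_0H.$$

*Suppose the coefficients are smooth, $\alpha_1I\le(a_{ij})\le\alpha_2I$, and $|a_0|\le kL$. Then, at time $1$,*

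$$\sup_\Omega\frac{H_1}{H_2}\le N\inf_\Omega\frac{H_1}{H_2},$$

*where $N$ depends only on $\Omega$, $\alpha_1$, $\alpha_2$ and $kL$.*

On the circle, the same conclusion follows from the Krylov–Safonov inequality [14] and the maximum principle. Write $U=U(r,r+1)$. Since $|UB|_\infty\asymp1$ by (14), reversing time gives

$$UF\asymp|UF|_\infty\,UB\qquad\text{for all }0\le F\in\mathcal C_k. \tag{15}$$

**Lemma 4.** *Let $v^1,\dots,v^k$ solve (7), with $V(s)\ge0$ and $V(s)\ne0$. Fix a nonzero $\Theta\ge0$ in $\mathcal C_k$. For $t\ge r\ge s+1$,*

$$0<\|V(t)\|\asymp|V(t)|_{L^1}\asymp\int V(t)\Theta, \tag{16}$$

$$\frac{\|V(t)\|}{\|V(r)\|}\asymp Z_k(t,r)\asymp D_k(t,r). \tag{17}$$

*Only the last comparison in (16) depends on $\Theta$.*

*Proof.* By (13), $V(t)$ is nonnegative and nonzero. The function $\Theta$ dominates a positive multiple of some $B_\ell$. Thus (14) and (15) give, with $U=U(t-1,t)$,

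$$|UF|\le U|F|\lesssim|F|_\infty UB\lesssim|F|_\infty U\Theta\qquad\forall F\in\mathcal C_k .$$

Integrating against $V(t-1)\ge0$ and taking the supremum over $|F|_\infty\le1$ yields $|V(t)|_{L^1}\lesssim\int V(t)\Theta$. The reverse bound is immediate.

The function $\Theta_k:=\pm\varphi_0\wedge\dots\wedge\varphi_{k-1}$ is a multiple of a Vandermonde determinant in the $\cos\pi x_j$. We choose the sign that makes it positive. By (11), $\int V\Theta_k\lesssim\|V\|\lesssim|V|_{L^1}$. This proves (16).

For $r\le t\le r+1$, (14) and (16) give

$$|V(t)|_{L^1}\ge\int V(t)B\gtrsim\int V(r)B\gtrsim|V(r)|_{L^1}.$$

Also $Z_k,D_k\lesssim1$, so all three quantities in (17) are comparable to $1$.

Let $t>r+1$ and $0\le F\le1$. By (14) and (15), $H:=U(r,t)F$ satisfies $H\gtrsim|H|_\infty B$. Therefore

$$|V(t)|_{L^1}\ge\int V(r)H\gtrsim|H|_\infty|V(r)|_{L^1}.$$

Taking the supremum over $F$ gives $Z_k(t,r)\asymp\|V(t)\|/\|V(r)\|\le D_k(t,r)$.

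Conversely, let $V'$ be the product of $k$ solutions that are orthonormal in $\mathcal H$ at time $r$. By (10) and (11), $|V'(r+1)|_{L^1}\lesssim1$. Hence

$$\|V'(t)\|\lesssim Z_k(t,r+1)\asymp\frac{\|V(t)\|}{\|V(r+1)\|}\lesssim\frac{\|V(t)\|}{\|V(r)\|}.$$

Taking the supremum over $V'$ completes the proof. ∎

A nonnegative product can be started at any time. Thus $Z_k(t,r)\asymp D_k(t,r)$ for all $t\ge r$. The next lemma identifies the rates.

**Lemma 5.** *With $\tau:=t-r\ge0$,*

$$\mu_{n+1}\lesssim\exp(-\rho_n\tau),\qquad\mu_n\gtrsim\exp(-\Lambda_n\tau). \tag{18}$$

*Proof.* A superscript $0$ refers to the same $b$ and to $c=0$. By comparison, $Z_k/Z_k^0$ lies between $\exp(-kL\tau)$ and $\exp(kL\tau)$. Since $\mu_k=D_k/D_{k-1}\asymp Z_k/Z_{k-1}$,

$$\mu_{n+1}\lesssim\exp((2n+1)L\tau)\,\mu^0_{n+1},\qquad\mu_n\gtrsim\exp(-(2n-1)L\tau)\,\mu_n^0 .$$

By (14), $Z^0_{2n}\ge\exp(-8\alpha_2\pi^2n^3\tau)$, while $Z_{n-1}^0\le1$. The lower bound in (18) follows from $(\mu_n^0)^{n+1}\ge D^0_{2n}/D^0_{n-1}$.

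It remains to prove $\mu^0_{n+1}\le\exp(-\alpha_1\pi^2n^2\tau)$ for $\tau>0$. The mean-zero subspace of $\mathcal H$ is invariant and has codimension one. The map $v\mapsto E:=\int_0^xv$ identifies it isometrically with $L^2$, and

$$E_t=(bE_x)_x,\qquad E(0,t)=E(1,t)=0 .$$

Let $R$ be the evolution operator of this equation from $r$ to $t$, and let $\mu$ be its $n$-th singular value. Then $\mu^0_{n+1}\le\mu$, and we may assume $\mu>0$. The adjoint $R^*$ is the evolution operator for the time-reversed coefficient.

In the span of the first $n$ eigenfunctions of $R^*R$, choose $E_*\ne0$ orthogonal to $\sin(j\pi x)$ for $1\le j<n$. This smooth function alternates in sign at some points $x_1<\dots<x_n$. Otherwise it would change sign at $m\le n-2$ points $x_i'$, and could not be orthogonal to $\sin(\pi x)\prod_{i\le m}(\cos\pi x-\cos\pi x_i')$.

Fix an integer $N\ge1$. Run $b$ alternately forward and backward, $N$ times each. Invertibility of $R^*R$ on the chosen span gives a Lipschitz solution $E$ on $[0,1]\times[0,2N\tau]$ with

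$$E(2N\tau)=E_*,\qquad|E(0)|_{L^2}\le\mu^{-2N}|E_*|_{L^2}.$$

Let $G_i$ be the component of $\{E\ne0\}$ containing $(x_i,2N\tau)$. Let $\ell_i$ be the measure of its time slice, and let $I_i:=\int(E\mathbf 1_{G_i})^2dx$. Testing with $E\mathbf 1_{G_i}$ and using Poincaré's inequality gives

$$\dot I_i=-2\int b\,(E\mathbf 1_{G_i})_x^2\,dx\le-2\alpha_1\pi^2\ell_i^{-2}I_i .$$

In particular, $I_i$ is nonincreasing. It is therefore positive throughout, and $G_i$ meets the initial line.

The $G_i$ are distinct. Indeed, if $G_i=G_j$ with $i<j$, then $j>i+1$. A path in $G_i$ joining the two top points would cross a path in $G_{i+1}$ joining its top point to the initial line, although the signs are opposite.

Hence $\sum_i\ell_i\le1$, and $\sum_i\ell_i^{-2}\ge n^3$ by convexity. Consequently,

$$\prod_iI_i(2N\tau)\le\exp(-4N\alpha_1\pi^2n^3\tau)\,\mu^{-4Nn}|E_*|_{L^2}^{2n}.$$

The left side is bounded below by a positive number depending only on $E_*$ and the $x_i$. Letting $N\to\infty$ gives $\mu\le\exp(-\alpha_1\pi^2n^2\tau)$. ∎

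We now obtain the estimates that replace the spectral gap condition.

**Proposition 2.** *Let $v$ be a difference on $[s,\infty)$, and let $\delta:=\operatorname{dist}(v(s),\mathcal K_n)$. For $t\ge s+1$,*

$$\|v(t)\|\lesssim\|Pv(t)\|+\exp(-\rho_n(t-s))\,\delta, \tag{19}$$

$$\|v(s+1)\|\lesssim\exp(\Lambda_n(t-s))\|Pv(t)\|+\delta. \tag{20}$$

*If $v(s)\in X_n$, then also*

$$\|v(s)\|\lesssim\|v(s+1)\|. \tag{21}$$

*Proof.* By Lemma 2, we may assume smooth coefficients. Take $h\in\mathcal K_n\setminus\{0\}$; such functions are dense in $\mathcal K_n$. Split $[0,1]$ into $n$ consecutive intervals on each of which $h$ has one sign and is not identically zero. Let $v^j$ solve (7) with $v^j(s)$ equal to $|h|$ on the $j$-th interval and zero elsewhere.

Then $V(s)\ge0$ is nonzero, so Lemma 4 applies. Put $Y(t):=\operatorname{span}\{v^j(t)\}$, $r:=s+1$ and $S:=S(t,r)$. By (8),

$$d:=\operatorname{dist}(v(r),Y(r))\lesssim\|v(s)-h\| .$$

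Fix smooth $\psi_1,\dots,\psi_n$ whose exterior product is nonzero and has one sign on $W_n$. The map $w\mapsto(\langle w,\psi_i\rangle)_i$ is bounded on $\mathcal H$. By (11) and (16), its determinant on $Y(t)$ is bounded below in absolute value. Hence, with a constant depending also on the $\psi_i$,

$$\|w\|\lesssim\max_i|\langle w,\psi_i\rangle|\qquad\forall w\in Y(t). \tag{22}$$

In particular, $\|w\|\lesssim\|Pw\|$ on $Y(t)$, and $P:Y(t)\to X_n$ is bijective.

Comparing $(n+1)$-dimensional volumes gives

$$\|V(t)\|\operatorname{dist}(v(t),Y(t))\le D_{n+1}\|V(r)\|\,d.$$

By (17), $\operatorname{dist}(v(t),Y(t))\lesssim\mu_{n+1}d$. Apply $\|w\|\lesssim\|Pw\|$ to the point of $Y(t)$ nearest to $v(t)$, use (18), and take the infimum over $h$. This proves (19).

The singular values of $S|_{Y(r)}$ are at most $\mu_1,\dots,\mu_n$, respectively. By (17), their product is $\gtrsim D_n$. The smallest is therefore $\gtrsim\mu_n$. Thus the element $w_0\in Y(r)$ with $PSw_0=Pv(t)$ satisfies

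$$\|w_0\|\lesssim\exp(\Lambda_n(t-s))\|Pv(t)\|.$$

Choose an orthonormal basis $(w_j)$ of $Y(r)$, and write $v(r)-w_0=\sum_j\gamma_jw_j+w^\perp$ with $\|w^\perp\|=d$. Then

$$\sum_j\gamma_jPSw_j=-PSw^\perp .$$

Cramer's rule expresses $|\gamma_j|$ as a quotient of two volumes. The numerator is at most $D_nd$. The denominator is $\gtrsim D_n$, by (17) and (22). Hence $|\gamma_j|\lesssim d$, which proves (20).

For (21), start instead from the basis of $X_n$ with product $\Theta_n$. By (14) and (16),

$$\|V(s+1)\|\gtrsim\int V(s+1)B\gtrsim\int\Theta_nB\gtrsim1 .$$

Thus $S(s+1,s)|_{X_n}$ has determinant bounded below and norm bounded above. Its smallest singular value is bounded below. ∎

Differences in $\mathcal K_n$ are also controlled by their outputs.

**Lemma 6.** *If $v$ is a difference with $v(s)\in\mathcal K_n$, then*

$$\|v(s+1)\|\lesssim I:=\int_s^{s+1}|v(1,t)|\,dt. \tag{23}$$

*Proof.* Let $\bar v^\varepsilon$ solve the Neumann problem (7) on $[0,2]$ with coefficients $(b^\varepsilon,c^\varepsilon)$. Its initial value is $v(s)$ extended by zero, which changes sign at most $n-1$ times. Fix nonzero, nonnegative $\psi_1,\dots,\psi_n\in C_c^\infty(1,2)$ with ordered disjoint supports. After rescaling the interval, (22) gives

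$$\|\bar v^\varepsilon(s+1)\|_{\mathcal H(0,2)}\lesssim\max_i\Big|\int_0^2\bar v^\varepsilon(s+1)\psi_i\Big| .$$

Let $\psi$ be one of $\psi_1,\dots,\psi_n,\varphi_0,\dots,\varphi_{n-1}$. Let $\phi$ solve the Neumann problem

$$\phi_t+b^\varepsilon\phi_{xx}+c^\varepsilon\phi=0\ \text{ on }[0,2]\times[s,s+1],\qquad\phi(s+1)=\psi .$$

The maximum principle gives $|\phi|\lesssim1$. Multiplication by $\phi_{xx}$ bounds $\phi_{xx}$ in $L^2(L^2)$, uniformly in $\varepsilon$.

We also have $|\phi_x|\lesssim1$, by Kruzhkov's doubling argument [13]. Extend $\phi$ evenly with period $4$. The function $w:=\phi(x,t)-\phi(x',t)$ vanishes on the edges of the strip $0\le x-x'\le4$ and satisfies

$$|w_t+b^\varepsilon(x,t)w_{xx}+b^\varepsilon(x',t)w_{x'x'}|\lesssim1 .$$

Comparison gives $|w|\le C(x-x')(4-x+x')$, hence the gradient bound.

Testing the equations for $v$ and $\bar v^\varepsilon$ with $\phi$, we find

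$$\int_0^1v(s+1)\psi-\int_0^2\bar v^\varepsilon(s+1)\psi=-\int_s^{s+1}u(1,t)\phi_x(1,t)\,dt+\iint v\big[(b-b^\varepsilon)\phi_{xx}+(c-c^\varepsilon)\phi\big].$$

The right side is at most $CI+o(1)$ in absolute value as $\varepsilon\to0$. Taking $\psi=\psi_i$ gives $\|\bar v^\varepsilon(s+1)\|_{\mathcal H(0,2)}\le CI+o(1)$. Taking $\psi=\varphi_j$ then gives $\|Pv(s+1)\|\lesssim I$. Estimate (19) concludes the proof. ∎

We can now construct the inertial manifold.

**Theorem 1.** *Let Assumption 1 hold and let $\rho_n>0$. There are maps $\Gamma_t:X_n\to H^1$, $t\in\mathbb R$, that satisfy $P\Gamma_t=\mathrm{Id}$ and are $C$-Lipschitz into $L^1$. The sets $\mathcal M_t:=\Gamma_t(X_n)$ have the following properties.*

1. *Through each point of $\mathcal M_t$ passes exactly one solution $\tilde z$ on $\mathbb R$ with $\tilde z(\tau)\in\mathcal M_\tau$ for all $\tau$. We call it a manifold solution.*
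2. *For every solution $z$ on $[s,\infty)$, there is a manifold solution $\tilde z$ such that*

$$|z(t)-\tilde z(t)|_{L^1}\le C\exp(-\rho_n(t-s))\operatorname{dist}_{L^1}(z(s),\mathcal M_s)\qquad\forall t\ge s. \tag{24}$$

3. *The map $\Gamma_t$ depends only on the values of $f$ up to time $t$. It is independent of $t$, or periodic in $t$, whenever $f$ is.*

*Proof. Step 1: approximate graphs.* Let $t\ge s+1$. By (8), (20) and (21), the map sending $z(s)\in X_n$ to $Pz(t)\in X_n$ is bi-Lipschitz. Its range is closed, and is open by invariance of domain, so it is onto.

For $\eta\in X_n$, let $z^s$ be the solution with $z^s(s)\in X_n$ and $Pz^s(t)=\eta$. Set $\Gamma^s_t(\eta):=z^s(t)$. By (19), these maps are uniformly Lipschitz into $\mathcal H$. By Lemma 3, differences of their values lie in $\mathcal K_n$.

*Step 2: passage to the limit.* Equation (1) reads $z_t=\alpha_\infty z_{xx}+\theta_{xx}+f$, where $\theta:=\Psi(z)-\alpha_\infty z$ is bounded. Hence $w:=(\mathrm{Id}-P)z^s$ satisfies

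$$\tfrac d{d\tau}\|w\|^2\le-\alpha_\infty\|w\|^2+K,\qquad w(s)=0 .$$

Thus $\|w\|\le K$ at all times $\tau\ge s$. For $s'\le s$, it follows that $z^s(s)-z^{s'}(s)$ is within distance $K$ of $X_n\subset\mathcal K_n$. By (19),

$$\|\Gamma_t^s(\eta)-\Gamma_t^{s'}(\eta)\|\le K\exp(-\rho_n(t-s)).$$

So $\Gamma^s_t$ converges uniformly, as $s\to-\infty$, to a Lipschitz map $\Gamma_t$ into $\mathcal H$. Property 3 follows from this construction.

Each coefficient of $Pz^s$ solves a scalar linear equation with bounded forcing and decay rate $\alpha_\infty\pi^2j^2<\Lambda_n$. Integrating these equations backward and using (2), we obtain

$$|z^s(r)|_{H^1}\le K(1+\|\eta\|)\exp(\Lambda_n(t-r))\qquad(s+1\le r\le t). \tag{25}$$

Along a diagonal subsequence, $z^s(t-m)$ converges in $L^2$ for every integer $m\ge0$. By (8), $z^s$ then converges in $\mathcal H$ at every time to a solution $\tilde z$ on $\mathbb R$. This solution satisfies (25) and $\tilde z(r)=\Gamma_r(P\tilde z(r))$ for all $r$. It is a manifold solution through $\Gamma_t(\eta)$.

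A difference $v$ of manifold solutions lies in $\mathcal K_n$ at all times. By (10) and (20),

$$|v(r)|_{L^1}\lesssim\|v(r-1)\|\lesssim\exp(\Lambda_n(t-r))\|Pv(t)\|\qquad\forall r\le t. \tag{26}$$

This proves uniqueness in Property 1 and the Lipschitz bound in $L^1$.

*Step 3: tracking.* Let $d(r):=\operatorname{dist}(z(r),\mathcal M_r)$. For $t\ge s+1$, let $\tilde z^t$ be the manifold solution with $P\tilde z^t(t)=Pz(t)$. Since $\mathcal M_r-\tilde z^t(r)\subset\mathcal K_n$,

$$\operatorname{dist}(z(r)-\tilde z^t(r),\mathcal K_n)\le d(r).$$

Thus (19) gives $d(t)\lesssim\exp(-\rho_n(t-s))d(s)$. For $s\le t\le s+1$, the same bound follows from (8). Applying (20) from time $r$, we get

$$\|z(r+1)-\tilde z^t(r+1)\|\lesssim d(r)\lesssim\exp(-\rho_n(r-s))\,d(s)\qquad(s\le r\le t-1).$$

Choose a sequence $t\to\infty$ along which $P\tilde z^t(s+1)$ converges. By (8) and (26), the $\tilde z^t$ converge to a manifold solution $\tilde z$ that satisfies the last estimate for all $r\ge s$. By (10), this proves (24) for $t\ge s+2$.

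Finally, take any $\zeta\in\mathcal M_s$. By (9), the manifold solution through $\zeta$ stays within $L^1$ distance $C|z(s)-\zeta|_{L^1}$ of $z$ on $[s,s+2]$. It is therefore that close to $\tilde z$ at time $s+2$, and on all of $[s,s+2]$ by (26). Taking the infimum over $\zeta$ completes (24). ∎

The next result shows that the filter states are global coordinates on $\mathcal M_t$.

**Proposition 3.** *Let $\rho_n>0$, and let $\lambda_1,\dots,\lambda_n>\Lambda_n$ be distinct. Then (5) defines a bijection $T_t:\mathcal M_t\to\mathbb R^n$, and*

$$|T_t(\zeta)-T_t(\zeta')|\asymp|\zeta-\zeta'|_{L^1}\qquad\forall\zeta,\zeta'\in\mathcal M_t. \tag{27}$$

*Proof.* The integrals converge by (25). Let $v$ be the difference of the two manifold solutions. Summing (9) over unit intervals and using (26) gives the upper bound in (27).

By Lemma 3, $v(1,\cdot)$ changes sign at $m\le n-1$ points of $(-\infty,t)$. A nonzero real combination of $m+1$ distinct exponentials has at most $m$ real zeros, counted with multiplicity. We can therefore choose such a combination with simple zeros at exactly these points. This gives a unit vector $\gamma\in\mathbb R^n$ for which

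$$\chi(\tau):=\sum_i\gamma_i\exp(\lambda_i(\tau-t))\quad\text{satisfies}\quad\chi(\tau)\,v(1,\tau)\ge0\quad\forall\tau\le t .$$

For every unit vector $\gamma$, at least one of the $n$ disjoint intervals $J_j:=[t-2j,t-2j+1]$, $1\le j\le n$, contains no zero of $\chi$. By compactness of the unit sphere, $\max_j\min_{J_j}|\chi|\gtrsim1$. For a maximizing $j$, estimates (23), (8) and (26) give

$$|T_t(\zeta)-T_t(\zeta')|\ge\int_{-\infty}^t|\chi|\,|v(1,\tau)|\,d\tau\gtrsim\int_{J_j}|v(1,\tau)|\,d\tau\gtrsim\|v(t)\|\gtrsim|v(t)|_{L^1}.$$

Thus $T_t\circ\Gamma_t$ is a bi-Lipschitz map between $n$-dimensional spaces. As in Step 1 above, it is onto. ∎

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, let $\rho_n>0$, and let $\lambda_1,\dots,\lambda_n>\Lambda_n$ be distinct. The read-out $\Phi_t:=T_t^{-1}$ is $C$-Lipschitz from $\mathbb R^n$ to $L^1$ and has Property 3 of Theorem 1. For every $z(0)\in L^2$, $\xi(0)\in\mathbb R^n$ and $\nu\in L^1_{loc}$, the following hold.*

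1. *For all $t\ge0$,*

$$|e(t)|_{L^1}\le C\exp(-\rho_nt)|e(0)|_{L^1}+C\int_0^t\exp(-\lambda(t-\tau))|\nu(\tau)|\,d\tau. \tag{28}$$

2. *If $|z(t)|_{H^1}\le M$ for all $t\ge0$, then (28) holds for $t\ge1$ with $|e(t)|_{H^1}$ on the left. The constant then also depends on $M$, $\alpha$ and $f$, but not on $\xi(0)$.*
3. *If an unknown source $g\in L^2_{loc}(\mathbb R;L^2)$ is added to $\Sigma$, then, for each $\rho\in(0,\rho_n)$ and all $t\ge0$,*

$$|e(t)|_{L^1}\le C_\rho\exp(-\rho t)|e(0)|_{L^1}+C_\rho\int_0^t\exp(-\rho(t-\tau))\big(|\nu|+|g|_{L^1}\big)d\tau .$$

*Proof.* The properties of $\Phi_t$ follow from Theorem 1, (5) and (27).

*Item 1.* Let $\tilde z$ be given by (24) with $s=0$, and put $v:=z-\tilde z$. Since $\hat z(0)\in\mathcal M_0$,

$$|v(t)|_{L^1}\lesssim\exp(-\rho_nt)|e(0)|_{L^1}.$$

By (5), $\tilde\xi(t):=T_t(\tilde z(t))$ solves the filter equations with input $\tilde z(1,t)$. By (27), $|\xi(0)-\tilde\xi(0)|\lesssim|e(0)|_{L^1}$. The difference $\xi-\tilde\xi$ is driven by $v(1,\cdot)+\nu$, and (9) gives

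$$\int_m^{m+1}|v(1,\tau)|\,d\tau\lesssim\exp(-\rho_nm)|e(0)|_{L^1}\qquad\forall m\ge0 .$$

Since $\lambda>\rho_n$, variation of constants bounds $|\xi-\tilde\xi|$ by the right side of (28). We conclude using $|e|_{L^1}\le|v|_{L^1}+C|\xi-\tilde\xi|$.

*Item 2.* Here $K$ may depend on $M$. Fix $t\ge1$, and now let $\tilde z$ be the manifold solution with $\tilde z(t)=\hat z(t)$. With $v=z-\tilde z$ and $u=\Psi(z)-\Psi(\tilde z)$, we have on $[t-1,t]$

$$u_\tau=\alpha(\tilde z)(u_{xx}+cv)+(\alpha(z)-\alpha(\tilde z))z_\tau=\alpha(\tilde z)u_{xx}+hu,\qquad|h|\le K(1+|z_\tau|).$$

By (2), $\int_{t-1}^t|h|_{L^2}^2d\tau\le K$. Testing with $u-u_{xx}$ gives

$$\tfrac d{d\tau}|u|_{H^1}^2+\alpha_1|u_{xx}|_{L^2}^2\le K(1+|h|_{L^2}^2)|u|_{H^1}^2 .$$

Multiply by $(\tau-t+1)^2$ and use $|u_x|_{L^2}^2\le|u|_{L^2}|u_{xx}|_{L^2}$. Gronwall's inequality and (8) yield

$$|u(t)|^2_{H^1}\le K\int_{t-1}^t|u|_{L^2}^2\,d\tau\le K\|v(t-1)\|^2 .$$

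Since $\alpha(\tilde z)v_x=u_x-(\alpha(z)-\alpha(\tilde z))z_x$, we obtain $|e(t)|_{H^1}\le K|v(t-1)|_{L^1}$.

Let $\bar z$ be the manifold solution with $\bar z(t-1)=\hat z(t-1)$. By (26) and (9),

$$|v(t-1)|_{L^1}\le|e(t-1)|_{L^1}+C|\bar z(t)-\tilde z(t)|_{L^1}\lesssim|e(t-1)|_{L^1}+|e(t)|_{L^1}.$$

Item 1 now gives the claim.

*Item 3.* On an interval $[s,s+\tau_0]$, compare $z$ with the solution without $g$ that starts from $z(s)$. Apply item 1 to the latter from time $s$, treating the difference of the outputs as additional noise. The version of (9) with a source gives, on this interval,

$$|e(t)|_{L^1}\le C\exp(-\rho_n(t-s))|e(s)|_{L^1}+C_{\tau_0}\int_s^t(|\nu|+|g|_{L^1})\,d\tau .$$

Choose $\tau_0$ with $C\exp(-\rho_n\tau_0)\le\exp(-\rho\tau_0)$ and iterate. ∎

For $f=0$ and $z(0)\in H^1$, the bound required in item 2 is automatic, because the mean is conserved and $|\Psi(z)_x|_{L^2}$ is nonincreasing. Combining Theorem 2 with Lemma 1 gives the following.

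**Corollary 1.** *Let Assumption 1 hold and let $\rho_n>0$. For every $a>0$ and every $\sigma>\Lambda_n$, drive the linear backstepping observer (6) with the measured output of $\Sigma$. Then $n$ linear functionals of its state, followed by a Lipschitz read-out, give an estimate satisfying all conclusions of Theorem 2.*

For $f=0$, take the largest $n$ with $\Lambda_n<\sigma$. The guaranteed rate is then independent of $a$, nondecreasing in $\sigma$, and asymptotic to $\alpha_1\sigma/(8\alpha_2)$ as $\sigma\to\infty$.

It remains to prove optimality. We use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [7].

**Theorem 3.** *Let Assumption 1 hold with $f=0$. Let $m\in\mathbb R$ and $\kappa>\alpha(m)\pi^2n^2$. For all sufficiently small $\delta>0$, the set*

$$\mathcal S:=\{m+h:h\in X_{n+1},\ \|h\|=\delta\}$$

*has the following property for every $t\ge0$. If $\xi(t)\in\mathbb R^n$ depends continuously on $z(0)\in\mathcal S$, and $\hat z(t)\in L^1$ is any function of $\xi(t)$, then*

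$$\sup_{z(0)\in\mathcal S}|z(t)-\hat z(t)|_{L^1}\ge\tfrac\delta2\exp(-\kappa t).$$

*Proof.* Decreasing $\kappa$ if necessary, we may assume $\kappa<\alpha(m)\pi^2(n+1)^2$. By the Borsuk–Ulam theorem, two initial states $m\pm h\in\mathcal S$ give the same $\xi(t)$. Let $v$ be the difference of the corresponding solutions, and put $v_k:=\langle v,\varphi_k\rangle$. The maximum principle gives $|b-\alpha(m)|\le K\delta$. Define

$$Q:=v_0^2+\sum_{k=1}^n\frac{v_k^2}{k^2\pi^2}-\sum_{k>n}\frac{v_k^2}{k^2\pi^2}.$$

We have $\dot v_k=-k^2\pi^2\langle bv,\varphi_k\rangle$. Therefore

$$\tfrac12\dot Q+\kappa Q\ge\kappa v_0^2+\sum_{k\ge1}\Big|\frac\kappa{k^2\pi^2}-\alpha(m)\Big|v_k^2-K\delta|v|_{L^2}^2 .$$

The coefficients of the $v_k^2$ have a positive lower bound, so the right side is nonnegative for small $\delta$. Thus

$$\|v(t)\|^2\ge Q(t)\ge4\delta^2\exp(-2\kappa t).$$

Hence $|v(t)|_{L^1}\ge\delta\exp(-\kappa t)$. The two solutions share the same estimate, so one of the errors is at least half this size. ∎

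In the setting of Remark 1, we can choose $m$ in the interior of the known range with $\alpha(m)$ arbitrarily close to $\alpha_1$. Theorems 2 and 3 then show that, for $f=0$, the best uniform rate of an observer of order $n$ is exactly $\alpha_1\pi^2n^2$. By (9), the continuity required in Theorem 3 holds for every observer $\dot\xi=F(t,\xi,y)$ with Lipschitz $F$ and fixed $\xi(0)$.

**Remark 2.** If $f$ does not depend on time, the read-out is a fixed map of $n$ variables and can be computed offline. By (28), simulated pairs $(\xi(t),z(t))$ approach its graph exponentially. Since the read-out does not feed back into the filter, approximating it within $\varepsilon$ in $L^1$ adds only $\varepsilon$ to the right side of (28). For a general time-dependent source, $\Phi_t$ depends on the past of $f$. The order $n$ then counts only the states that store measurements.

## 6 Example

Let $f=0$. For $n=1$, the manifold consists of the constant functions, and $\hat z=\lambda_1\xi_1$ is a low-pass filter of the output. For a constant diffusivity $a$ and any $n$, we have $\mathcal M_t=X_n$. The map $T_t$ then has the Cauchy-type matrix $[\varphi_k(1)/(\lambda_i-a\pi^2k^2)]$, and the read-out is its inverse.

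Now consider the plasma model of [3], with

$$\alpha(z)=(z^2+10^{-3})^{5/4},\qquad z(x,0)=5+0.3\cos\pi x .$$

The state stays in $[4.7,5.3]$, so $\alpha_1\approx47.89$ and $\alpha_2\approx64.67$. In [3], the largest certified radius of attraction is about $0.244$, and the certified decay exponent is at most about $53$. Even with $\alpha_1$ as the lower bound on the diffusivity, the exponent of [4] is below $119$.

Theorem 2 applies to every initial estimation error as soon as the $\lambda_i$ are distinct and exceed $5107\,n^2$. It gives exponents above $472$, $1890$ and $4250$ with one, two and three states, respectively. This comparison concerns exponents only, since we have not evaluated the prefactor $C$.

## 7 Conclusion and Research Perspectives

On a known bounded state range, the quasilinear heat equation admits globally convergent finite-dimensional observers with linear dynamics and any prescribed rate. Without sources, their order is minimal. The diffusivity mismatch does not limit the rate available from the linear backstepping observer, provided its state is passed through a suitable nonlinear read-out.

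Several questions remain. We have not quantified the growth of $C$ with $n$, which governs peaking and noise amplification. We do not know the optimal rate when $L>0$, or the optimal threshold for the poles. We have proved only Lipschitz regularity of the read-out. Finally, the argument uses the ordering of points on an interval, so higher space dimensions would need a different idea.
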